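\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}

\title{A direct proof of a $\beta$-mixing criterion for non-stationary copula-based Markov processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the criterion of Gobbi and Mulinacci (2017): a Markov process is $\beta$-mixing if its one-step copulas have densities uniformly bounded in $L^2$ and maximal correlations bounded away from $1$. The proof estimates the sum that defines the mixing coefficient, using only conditional expectations and the Cauchy--Schwarz inequality. It gives the same geometric bound, allows arbitrary margins and does not need their symmetry assumption.
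\end{abstract}

\section{Introduction}

This paper deals with the $\beta$-mixing property of discrete time Markov processes that need not be stationary. The property involves the whole past and the whole future of the process, whereas a copula model specifies the dependence between two consecutive observations. Our aim is to pass from the second to the first as directly as possible.

The description of Markov processes through copulas goes back to Darsow et al.\ (1992). For stationary processes, Beare (2010) proves geometric $\beta$-mixing when the copula has a symmetric square-integrable density and maximal correlation less than $1$. He expands the density in eigenfunctions, as does Longla (2014). Longla and Peligrad (2012) point out, using the theory of geometric ergodicity, that symmetry is not needed for stationary chains that are irreducible and aperiodic. Gobbi and Mulinacci (2017, Theorem 2.1) extend Beare's statement to non-stationary processes, assuming symmetric densities uniformly bounded in $L^2$ and maximal correlations bounded away from $1$. Their proof reduces the mixing coefficient to a total variation distance for a pair $(Y_t,Y_{t+k})$, constructs the copula density of this pair, and estimates it through an eigenfunction expansion.

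We prove their theorem without any of these three steps. A choice of signs attaches to each cell of a partition of the past a centered function of the future, with $L^2$ norm at most $1$. Conditioning backwards in time contracts all these functions by the same factor, and the Cauchy--Schwarz inequality at the last step lets us add up over the cells.

The tools are classical. The contraction is the one behind the geometric decay of maximal correlations along a Markov chain (Rosenblatt, 1971; Bradley, 2005, Theorem 3.3). It yields total variation bounds for finite time-inhomogeneous chains in Del Moral et al.\ (2003) and in Saloff-Coste and Z\'u\~niga (2010, Theorem 4.3), which are the closest earlier estimates in spirit. The choice of signs is an instance of the $\ell^1$--$\ell^\infty$ description of the $\beta$ coefficient recalled in Bradley (2005, Section 1.2). Our contribution is to apply the contraction directly to the partition sums, so that no multi-step distribution has to be computed. The proof does not rely on any of the results just cited.

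Section \ref{markov} contains the proof, a comparison with the earlier argument and an extension to uniformly integrable densities. Section \ref{gaussian} treats the gaussian example of Gobbi and Mulinacci, and Section \ref{conclusion} sums up.

\section{Copula-based Markov processes and $\beta$-mixing}\label{markov}

Let ${\bf Y}=(Y_t)_{t\in\mathbb Z}$ be a real-valued Markov process and let $\F_a^b=\sigma(Y_s:a\le s\le b)$. The Markov property says that past and future are conditionally independent given the present. Thus, if $X$ is $\F_{-\infty}^s$-measurable, $Z$ is $\F_s^{+\infty}$-measurable and both are bounded,
\begin{equation}\label{M}
\E[XZ]=\E\big[X\,\E[Z\mid Y_s]\big]=\E\big[\E[X\mid Y_s]\,Z\big].
\end{equation}

Let $F_s$ be the distribution function of $Y_s$, not necessarily continuous, and let $q_s(u)=\inf\{x:F_s(x)\ge u\}$ for $0<u<1$. We say that a variable $h(Y_s)$ is \emph{represented} by the function $h\circ q_s$. Since $q_s$ carries Lebesgue measure to the law of $Y_s$, this preserves means, $L^2$ norms and almost sure relations.

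A copula $C_{s,s+1}$ is associated to $(Y_s,Y_{s+1})$ if the distribution function of this vector is $C_{s,s+1}(F_s(x),F_{s+1}(y))$. As $q_s(u)\le x$ exactly when $u\le F_s(x)$, this means that $(Y_s,Y_{s+1})$ has the law of $(q_s(U),q_{s+1}(V))$ with $(U,V)\sim C_{s,s+1}$. So, if $C_{s,s+1}$ has density $c_{s,s+1}$, and $X$, $W$ are bounded functions of $Y_s$, $Y_{s+1}$ represented by $f$, $g$ respectively, then
\begin{equation}\label{C}
\E[XW]=\int_0^1\!\!\int_0^1 f(u)g(v)\,c_{s,s+1}(u,v)\,dv\,du.
\end{equation}
The maximal correlation $\eta_s$ of $C_{s,s+1}$ is the supremum of the absolute value of this integral over all $f,g\in L^2([0,1])$ with mean $0$ and norm $1$. By this definition,
\begin{equation}\label{R}
\E[XW]\le\eta_s\|X\|_2\|W\|_2\qquad\text{when }\E X=\E W=0.
\end{equation}

Finally, for $k\ge1$ set
\begin{equation}\label{B}
\tilde\beta(\F_{-\infty}^t,\F_{t+k}^{+\infty})=\frac12\sup\sum_{i,j}|\PP(A_i\cap B_j)-\PP(A_i)\PP(B_j)|,
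\end{equation}
where $\{A_i\}\subset\F_{-\infty}^t$ and $\{B_j\}\subset\F_{t+k}^{+\infty}$ range over finite partitions of the sample space. The process is $\beta$-mixing if $\beta_k=\sup_t\tilde\beta(\F_{-\infty}^t,\F_{t+k}^{+\infty})$ tends to $0$ as $k\to+\infty$.

The next statement is Theorem 2.1 of Gobbi and Mulinacci (2017), with the bound given in their proof and without the assumption that the densities are symmetric.

\begin{theorem}\label{main}
Let ${\bf Y}$ be a Markov process whose copulas $C_{t,t+1}$ have densities $c_{t,t+1}$ uniformly bounded in $L^2([0,1]^2)$ and maximal correlations satisfying $\hat\eta=\sup_t\eta_t<1$. Then ${\bf Y}$ is $\beta$-mixing, and for every $k\ge1$
$$\beta_k\le\frac12\,\hat\eta^{\,k-1}\sup_t\|c_{t,t+1}-1\|_2.$$
\end{theorem}

\begin{proof}
Fix $t$, $k$ and two partitions as in (\ref{B}), and call the double sum $S$. Let $\varepsilon_{ij}\in\{-1,1\}$ be the sign of $\PP(A_i\cap B_j)-\PP(A_i)\PP(B_j)$, chosen arbitrarily if this difference is zero. Then
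$$S=\sum_i\E[{\bf 1}_{A_i}Z_i],\qquad\text{where}\quad Z_i=\sum_j\varepsilon_{ij}\big({\bf 1}_{B_j}-\PP(B_j)\big).$$
Each $Z_i$ is a $\pm1$-valued variable minus its mean, so $\E Z_i=0$ and $\|Z_i\|_2\le1$.

Put $Z_{i,s}=\E[Z_i\mid Y_s]$. For $s<t+k$, (\ref{M}) at time $s+1$ and (\ref{R}) give
$$\|Z_{i,s}\|_2^2=\E[Z_{i,s}Z_i]=\E[Z_{i,s}Z_{i,s+1}]\le\hat\eta\,\|Z_{i,s}\|_2\|Z_{i,s+1}\|_2.$$
Hence $\|Z_{i,s}\|_2\le\hat\eta\,\|Z_{i,s+1}\|_2$, and from $\|Z_{i,t+k}\|_2\le1$ we get $\|Z_{i,t+1}\|_2\le\hat\eta^{\,k-1}$.

Let $f_i$ represent $\PP(A_i\mid Y_t)$ and let $g_i$ represent $Z_{i,t+1}$. By (\ref{M}) at times $t+1$ and $t$ we have $\E[{\bf 1}_{A_i}Z_i]=\E[\PP(A_i\mid Y_t)\,Z_{i,t+1}]$, so (\ref{C}) gives
\begin{equation}\label{S}
S=\sum_i\int_0^1f_i(u)\left(\int_0^1c_{t,t+1}(u,v)\,g_i(v)\,dv\right)du.
\end{equation}
Since $g_i$ has mean $0$, we may replace $c_{t,t+1}$ by $c_{t,t+1}-1$. By Cauchy--Schwarz, the inner integral is then at most $\hat\eta^{\,k-1}\|c_{t,t+1}(u,\cdot)-1\|_2$, a bound that does not depend on $i$. As $f_i\ge0$ and $\sum_if_i=1$ almost everywhere,
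$$S\le\hat\eta^{\,k-1}\int_0^1\|c_{t,t+1}(u,\cdot)-1\|_2\,du\le\hat\eta^{\,k-1}\|c_{t,t+1}-1\|_2.$$
Taking the supremum over the partitions and over $t$ completes the proof.
\end{proof}

\begin{remark}
The proof in Gobbi and Mulinacci (2017), by which we always mean the arXiv version, expands all the densities $c_{t,t+1}$ in one system of eigenfunctions that does not depend on $t$. The hypotheses do not provide such a system. To see this, let $a=1$ on $[0,\frac12]$ and $b=1$ on $[\frac18,\frac58]$, with each function equal to $-1$ elsewhere in $[0,1]$. The process with uniform margins whose one-step densities alternate between $1+\frac12a(u)a(v)$ and $1+\frac12b(u)b(v)$ satisfies all their hypotheses. Since $\int_0^1ab=\frac12$, one of its two-step densities is $1+\frac18a(u)b(v)$. This is not symmetric, whereas common eigenfunctions would make it so.

Their argument can be repaired by replacing the expansion with the known fact that a Markov step contracts the $\chi^2$-divergence from the marginal law by the squared maximal correlation (see Polyanskiy and Wu, 2015, Section 2). The repaired proof still has to reduce (\ref{B}) to the pair $(Y_t,Y_{t+k})$, identify the result with a total variation norm, and construct the $k$-step densities. The proof above needs none of this, and it proves the contraction it uses in one line.
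\end{remark}

Square integrability was used only after (\ref{S}), and a truncation at that point weakens it.

\begin{corollary}\label{ui}
Let ${\bf Y}$ be a Markov process whose copulas $C_{t,t+1}$ are absolutely continuous and satisfy $\hat\eta<1$. If the densities $(c_{t,t+1})_t$ are uniformly integrable on $[0,1]^2$, then ${\bf Y}$ is $\beta$-mixing.
\end{corollary}

\begin{proof}
Fix $M>0$ and split $c=c_{t,t+1}$ in (\ref{S}) as $\min(c,M)+(c-M)^+$. For almost every $u$,
$$\int_0^1\min(c(u,v),M)^2\,dv\le M\int_0^1c(u,v)\,dv=M.$$
Using Cauchy--Schwarz for the first part and $|g_i|\le2$ for the second, we obtain
$$\beta_k\le\frac12\sqrt M\,\hat\eta^{\,k-1}+\sup_t\int_0^1\!\!\int_0^1(c_{t,t+1}(u,v)-M)^+\,dv\,du.$$
Let $k\to+\infty$ and then $M\to+\infty$.
\end{proof}

\section{The gaussian convolution-based process}\label{gaussian}

The example of Gobbi and Mulinacci (2017) is the Markov process
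\begin{equation}\label{G}
Y_0=0,\qquad Y_t=Y_{t-1}+\xi_t,\qquad\xi_t\sim N(0,\sigma_\xi^2),\quad\sigma_\xi>0,
\end{equation}
in which $(Y_t,\xi_{t+1})$ has a gaussian copula with a fixed parameter $\rho$ for all $t\ge1$. For $\rho\in(-1,0)$ they check the hypotheses of the theorem through the limit of the variances. An upper bound on the variances is enough, and it gives an explicit rate.

We use two classical facts (see Lancaster, 1957 and 1958): the gaussian copula with parameter $\tau\in(-1,1)$ has maximal correlation $|\tau|$, and its density $c$ satisfies $\|c-1\|_2^2=\tau^2/(1-\tau^2)$. Note also that Theorem \ref{main} and its proof apply unchanged to processes indexed by $t\ge1$.

\begin{corollary}
Let $\rho\in(-1,0)$ and $\theta=\max(|\rho|,1-2\rho^2)<1$. The process $(Y_t)_{t\ge1}$ in (\ref{G}) is $\beta$-mixing, with
$$\beta_k\le\frac{\theta^k}{2\sqrt{1-\theta^2}},\qquad k\ge1.$$
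\end{corollary}

\begin{proof}
Rescale so that $\sigma_\xi=1$. By induction, $(Y_t,Y_{t+1})$ is a centered gaussian vector. Its correlation $\tau_t$ and the standard deviation $V_t$ of $Y_t$ satisfy
$$V_1=1,\qquad V_{t+1}^2=V_t^2+2\rho V_t+1,\qquad\tau_t^2=\frac{(V_t+\rho)^2}{V_{t+1}^2}=1-\frac{1-\rho^2}{V_{t+1}^2}.$$
Let $K=\max(1,1/(2|\rho|))$. The convex function $x^2+2\rho x+1$ is at most $K^2$ at $x=0$ and at $x=K$, hence on $[0,K]$. By induction $V_t\le K$ for all $t$, and so $\tau_t^2\le1-(1-\rho^2)/K^2=\theta^2$. Therefore $\hat\eta\le\theta$ and $\|c_{t,t+1}-1\|_2\le\theta/\sqrt{1-\theta^2}$, and the bound follows from Theorem \ref{main}.
\end{proof}

\section{Concluding remarks}\label{conclusion}

We have derived the criterion of Gobbi and Mulinacci, with its geometric bound, directly from the definition of the $\beta$-mixing coefficient. The proof separates the roles of the two hypotheses. Of the $k$ transitions between past and future, the last $k-1$ supply the decay, through their maximal correlations. The first one, through its density, makes the estimate independent of the number of cells in the partitions. Symmetry plays no part, and if no rate is required the $L^2$ bound can be relaxed to uniform integrability.

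\begin{thebibliography}{99}

\bibitem{Be} Beare B.K. (2010): ``Copulas and temporal dependence'', \emph{Econometrica}, 78(1), 395--410, and its supplement.

\bibitem{Br} Bradley R.C. (2005): ``Basic properties of strong mixing conditions. A survey and some open questions'', \emph{Probability Surveys}, 2, 107--144.

\bibitem{DNO} Darsow W.F., Nguyen B., Olsen E.T. (1992): ``Copulas and Markov processes'', \emph{Illinois Journal of Mathematics}, 36, 600--642.

\bibitem{DLM} Del Moral P., Ledoux M., Miclo L. (2003): ``On contraction properties of Markov kernels'', \emph{Probability Theory and Related Fields}, 126, 395--420.

\bibitem{GM} Gobbi F., Mulinacci S. (2017): ``$\beta$-mixing and moments properties of a non-stationary copula-based Markov process'', arXiv:1704.01458.

\bibitem{La1} Lancaster H.O. (1957): ``Some properties of the bivariate normal distribution considered in the form of a contingency table'', \emph{Biometrika}, 44, 289--292.

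\bibitem{La2} Lancaster H.O. (1958): ``The structure of bivariate distributions'', \emph{Annals of Mathematical Statistics}, 29, 719--736.

\bibitem{Lo} Longla M. (2014): ``On dependence structure of copula-based Markov chains'', \emph{ESAIM: Probability and Statistics}, 18, 570--583.

\bibitem{LP} Longla M., Peligrad M. (2012): ``Some aspects of modeling dependence in copula-based Markov chains'', \emph{Journal of Multivariate Analysis}, 111, 234--240.

\bibitem{PW} Polyanskiy Y., Wu Y. (2015): ``Strong data-processing inequalities for channels and Bayesian networks'', arXiv:1508.06025.

\bibitem{Ro} Rosenblatt M. (1971): \emph{Markov Processes: Structure and Asymptotic Behavior}, Springer.

\bibitem{SZ} Saloff-Coste L., Z\'u\~niga J. (2010): ``Merging and stability for time inhomogeneous finite Markov chains'', arXiv:1004.2296.

\end{thebibliography}
\end{document}
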